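# The converse of the passivity and small-gain theorems for homogeneous linear networks with local environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the converse of the passivity theorem extends to homogeneous networks. Consider a network of stable linear time-invariant maps whose ports are indexed by a countable group, and which is invariant under that group. Every port responds to its own input and interacts with its own unknown passive environment. If the group is amenable, then a closed-loop $L_2$-gain bound, uniform over the environments and over all finite sets of ports, forces output strict passivity. On *every* non-amenable group this fails: there are uniformly stable networks whose shortage of passivity is arbitrarily close to the largest one possible without any symmetry. On lattices, the worst-case gain of a non-passive network grows at least exponentially in the side length, and we find the exact rate whenever an exponential reweighting makes the network output strictly passive. The converse of the small-gain theorem obeys the same dichotomy. For scalar networks of range $R$ on free groups of rank at least three, it fails by a factor of exact order $R^{3/2}$.

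## 1 Introduction

The *passivity* and *small-gain* theorems guarantee stability of a feedback loop about one half of which very little is known. Their *converses* say that no weaker requirement on the other half will do. In particular, a stable linear time-invariant (LTI) system with uniformly bounded $L_2$-gain in all passive environments must be output strictly passive. This is the usual argument that a robot *has* to be made passive at its interaction port.

In a *network* the environment is typically *local*. Each robot in a team touches its own object, and each bus in a grid has its own load. Such an environment cannot carry energy from one port to another. For heterogeneous networks passivity is then not necessary, since any cascade of output strictly passive systems is stable, however strong the coupling. A cascade, however, has a first and a last node. This paper asks whether passivity becomes necessary again when all nodes are alike, that is, when the network is invariant under a group $\Gamma$.

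The converse passivity theorem goes back to Colgate and Hogan [3] for single-input single-output LTI systems. Khong and van der Schaft [11] treated nonlinear environments by the S-procedure, and proposed converse results for networks as future work. Later converses cover integral quadratic constraints [10], general sector conditions [4], and gain- and phase-type LTI uncertainty [14]. Closest to our question are the theorems of Megretski and Treil [12] and Shamma [19]. For finitely many independent time-varying uncertainties, they show that robust stability is equivalent to the existence of one weight per port. They do not say when the weights can be taken equal. Networks on abelian groups are studied by Fourier methods in [1], and robustness of such networks in [15].

We show that *the converse passivity theorem holds for homogeneous LTI networks on $\Gamma$ if and only if $\Gamma$ is amenable*. Here stability means a gain bound that is uniform in the environment and in the finite set of ports in use, and each port is assumed to respond to its own input. Section 3 contains three theorems.

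- On amenable groups the converse holds with no loss in the constant (Theorem 3.2). This is a short averaging argument.
- On a non-amenable group, every finite plant with finite worst-case gain embeds approximately in a homogeneous network, with an arbitrarily small increase of that gain (Theorem 3.4). This is the main construction. It needs no free subgroup.
- On $\mathbb Z^\nu$, a non-passive network has worst-case gain at least exponential in the side length (Theorem 3.7). This is a worst-case form of string instability, cf. [16]. Under a strictness assumption the rate is exact.

The counterexamples must be infinite networks, because finite groups are amenable. Their lack of passivity is nevertheless visible on finitely many ports.

Section 4 proves the corresponding dichotomy for the *small-gain* theorem and measures the failure on trees. Section 5 concludes.

## 2 Preliminaries

We use the input-output setting of [11]. Signals are defined on $[0,\infty)$. The truncation at time $T$ is $P_T$, the right shift is $S_\tau$, and $L_{2e}$ is the extended $L_2$-space. We write $\langle f,g\rangle_T=\langle P_Tf,P_Tg\rangle$ and $\|f\|_T=\|P_Tf\|$.

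A *system* $\Delta$ is a causal map between $L_{2e}$-spaces with $\Delta(0)=0$. It is *bounded* if it maps $L_2$ into $L_2$, and *passive* if $\langle v,\Delta(v)\rangle_T\ge0$ for all $v,T$. It has *gain* at most $\alpha$ if $\|\Delta(v)\|_T\le\alpha\|v\|_T$ for all $v,T$. An LTI system with finite gain is called *stable*.

A *plant* with a finite set $F$ of ports is a stable LTI system $H=(H_{xz})_{x,z\in F}$ with $m\times m$ blocks. It is *nondegenerate* if $H_{xx}\ne0$ for all $x$. For $\rho\ge0$ it is *$\rho$-passive* if
$$\langle u,Hu\rangle\ge\rho\|Hu\|^2\qquad\text{for all }u\in L_2 .$$
The case $\rho=0$ is passivity. Output strict passivity means $\rho$-passivity for some $\rho>0$.

A *local environment* is a system $\Delta=\operatorname{diag}(\Delta_x)_{x\in F}$, possibly nonlinear and time-varying. The feedback equations are
$$u=e-\Delta(v),\qquad v=e'+y,\qquad y=Hu. \tag{1}$$
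As in [11], a closed-loop gain bound must hold for all $L_{2e}$-solutions of (1) and all truncations. The *worst-case gain* $\gamma^*(H)$ is the supremum, over all bounded passive local environments, of the gain from $e$ to $y$ when $e'=0$. In that situation
$$\langle u_x,y_x\rangle_T\le\langle e_x,y_x\rangle_T\qquad\text{for all }x,T. \tag{2}$$

**Definition 2.1.** Let $\Gamma$ be a countable group with identity $o$. A (homogeneous) *network* on $\Gamma$ is a family $G=(G_h)_{h\in\Gamma}$ of stable $m\times m$ LTI systems. For finite $F\subset\Gamma$, the plant seen from the ports in $F$ is $G_F=(G_{xz^{-1}})_{x,z\in F}$. Put
$$\|G\|=\sup_F\|G_F\|,\qquad \gamma^*(G)=\sup_F\gamma^*(G_F).$$
The network is *$\rho$-passive* if every $G_F$ is, and *nondegenerate* if $G_o\neq0$. It has *finite range* if only finitely many $G_h$ are nonzero.

Note that $G_{Fg}$ is $G_F$ with relabelled ports.

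On $\ell_2(\Gamma)$ define $(\lambda(g)\xi)_x=\xi_{g^{-1}x}$. For finitely supported $f$, we call $\lambda(f)=\sum_gf(g)\lambda(g)$ a *convolution*. Operators on $\ell_2(\Gamma)$ also act on $\Gamma$-indexed signals, pointwise in time. A finite-range network is a bounded operator on such signals, with compressions $G_F$.

The group is *amenable* if there is a positive linear functional $\mathfrak m$ on $\ell_\infty(\Gamma)$ with $\mathfrak m(1)=1$ that is invariant under left translations. Finite and solvable groups are amenable, while free groups of rank at least two are not. We use three classical facts.

- **(F1)** If $\Gamma$ is non-amenable, there are finitely supported probability distributions $p$ with $\|\lambda(p)\|$ arbitrarily small. This is Kesten's criterion [9], applied to convolution powers.
- **(F2)** On the free group with generators $a,b$, the largest spectral value of $\lambda(a)+\lambda(a)^*+\lambda(b)+\lambda(b)^*$ is $2\sqrt3$ [9].
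- **(F3)** On a finitely generated free group, $\|\lambda(f)\|\le(n+1)\|f\|_2$ for every complex $f$ supported on words of length $n$ [6].

We need the S-procedure of [12] with strict constraints, and recall its proof.

**Proposition 2.2 (S-procedure).** *Let $\mathcal H\subset L_2$ be a subspace invariant under all $S_\tau$. Let $\sigma_i(f)=\langle f,\Phi_if\rangle$, $i=0,\dots,N$, with constant symmetric matrices $\Phi_i$. Suppose the set of $f\in\mathcal H$ with $\sigma_1(f),\dots,\sigma_N(f)>0$ is nonempty, and that $\sigma_0\le0$ on it. Then there are $\mu_i\ge0$ with $\sigma_0+\sum_{i\ge1}\mu_i\sigma_i\le0$ on $\mathcal H$.*

**Proof.** Let $\sigma=(\sigma_0,\dots,\sigma_N)$. Since $\sigma(f+S_\tau f')\to\sigma(f)+\sigma(f')$ as $\tau\to\infty$, the closure of $\sigma(\mathcal H)$ is a convex cone. It misses the open positive orthant. Hence $\sum_{i\ge0}\mu_i\sigma_i\le0$ for some nonzero $\mu\ge0$. The nonemptiness assumption gives $\mu_0>0$. ∎

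An inequality between two signals over $[0,\infty)$ need not be realized by a *causal* environment. The next lemma closes this gap by a repetition argument of the kind used in [19].

**Lemma 2.3.** *Let $\mathcal V$ be a finite set of $L_2$-signals. There are linear combinations $J_n$ of shifts such that $\|J_nf\|\to\|f\|$ for all $f\in\mathcal V$. Moreover, for all $a,b\in\mathcal V$ with $a\neq0$ there are causal linear maps $R_n$ with*
$$\|R_n\|\to\|b\|/\|a\|,\qquad\|R_nJ_na-J_nb\|\to0 .$$

**Proof.** Choose $T=T_n$ so large that $\sqrt n\,\|f-P_Tf\|\to0$ for all $f\in\mathcal V$, and $P_Tf\ne0$ if $f\neq0$. Write $f'=P_Tf$ and put
$$J_n=\frac1{\sqrt n}\sum_{k=0}^{n-1}S_{kT},\qquad R_nv=\sum_{k\ge0}\frac{\langle S_{kT}a',v\rangle}{\|a'\|^2}\,S_{(k+1)T}b' .$$
Then $\|J_nf'\|=\|f'\|$ and $\|J_nf-J_nf'\|\to0$. The output of $R_n$ on each window of length $T$ depends only on the input in the preceding window. So $R_n$ is causal, and its norm is $\|b'\|/\|a'\|$. Finally, $R_nJ_na'=S_TJ_nb'$, which is at distance $\sqrt{2/n}\,\|b'\|$ from $J_nb'$. ∎

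## 3 Passivity as a necessary condition for stable local interaction

We first characterize the worst-case gain of a plant by weights. Weighted sufficient conditions are classical [13]. Necessity is the passivity counterpart of [12, 19].

**Lemma 3.1.** *Let $H$ be a nondegenerate plant and $\gamma>0$. Then $\gamma^*(H)\le\gamma$ if and only if there are $d_x>0$ such that*
$$\sum_xd_x\langle u_x,y_x\rangle\ge\frac1{2\gamma}\sum_x(1+d_x^2)\|y_x\|^2\qquad\text{for all }u\in L_2,\ y=Hu. \tag{3}$$
*All such weights satisfy*
$$d_x+d_x^{-1}\le2\gamma/\|H_{xx}\|. \tag{4}$$

**Proof.** For *sufficiency*, apply (3) to $P_Tu$. By causality, (3) then also holds with truncated norms and inner products. By (2),
$$d_x\langle u_x,y_x\rangle_T\le\frac\gamma2\|e_x\|_T^2+\frac{d_x^2}{2\gamma}\|y_x\|_T^2 .$$
Summing over $x$ gives $\|y\|_T\le\gamma\|e\|_T$.

For *necessity*, let $\mathcal H=\{(u,y,e)\in L_2: y=Hu\}$ and $w=e-u$. Define
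$$\sigma_0=\|y\|^2-\gamma^2\|e\|^2,\qquad\sigma_x=\langle w_x,y_x\rangle .$$
By nondegeneracy, each condition $(Hu)_x=0$ defines a proper subspace. So some $u$ has $y_x\ne0$ for all $x$, and then $e=u+y$ makes every $\sigma_x$ positive.

Now take any element of $\mathcal H$ with all $\sigma_x>0$. The signals $a=y+w$ and $b=y-w$ satisfy $\|b_x\|<\|a_x\|$. Apply Lemma 2.3 to $y$, $e$ and all $a_x,b_x$. It gives block diagonal causal maps $R_n$ with $\limsup\|R_n\|<1$ and $R_nJ_na-J_nb\to0$. For large $n$,
$$\Delta_n=(I+R_n)^{-1}(I-R_n)$$
is a bounded causal local environment. It is passive, because it maps $(I+R_n)z$ to $(I-R_n)z$. Furthermore,
$$\Delta_nJ_ny-J_nw=(I+R_n)^{-1}(J_nb-R_nJ_na)\to0 .$$
Since $HJ_nu=J_ny$, the pair $(J_nu,J_ny)$ solves (1) with $e'=0$ and an external input $J_ne+o(1)$. In the limit $\|y\|\le\gamma\|e\|$, that is, $\sigma_0\le0$.

Proposition 2.2 now gives $d_x\ge0$ with $\sigma_0+2\gamma\sum_x d_x\sigma_x\le0$ on $\mathcal H$. Taking $e_x=d_xy_x/\gamma$ yields (3). For inputs supported at the port $x$, inequality (3) gives $(1+d_x^2)\|H_{xx}\|\le2\gamma d_x$. This proves $d_x>0$ and (4). ∎

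The necessity proof uses only linear environments. So for nondegenerate plants, restricting to linear time-varying environments leaves $\gamma^*$ unchanged.

The first theorem is the positive half of the dichotomy.

**Theorem 3.2.** *Let $G$ be a nondegenerate network on an amenable group, and let $\gamma>0$. Then $\gamma^*(G)\le\gamma$ if and only if $G$ is $1/\gamma$-passive.*

**Proof.** *Sufficiency* is Lemma 3.1 with $d_x=1$.

For *necessity*, observe that weights satisfying (3) for $G_{F'}$ restrict to such weights for $G_F$ whenever $F\subset F'$. By (4), all weights lie in one compact subinterval of $(0,\infty)$. Exhaust $\Gamma$ by finite sets and pass to a pointwise convergent subsequence. This gives one function $d$ on $\Gamma$, with values in that interval, satisfying (3) for every $G_F$.

By homogeneity, $x\mapsto d_{xg}$ has the same property for each $g$. Applying $\mathfrak m$ in the variable $g$ gives
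$$\mathfrak m(d)\langle u,G_Fu\rangle\ge\frac{\mathfrak m(1+d^2)}{2\gamma}\|G_Fu\|^2\ge\frac{\mathfrak m(d)}\gamma\|G_Fu\|^2 .$$
Since $\mathfrak m(d)>0$, the claim follows. ∎

For the trivial group this is the LTI case of [11, Theorem 3.4].

The negative half rests on the next lemma, which produces convolutions with *nonnegative* entries and almost orthogonal ranges. This is impossible on an amenable group, where the norm of such a convolution is the sum of its coefficients. For a different characterization of amenability by non-symmetric convolutions, see [5].

**Lemma 3.3.** *Let $\Gamma$ be non-amenable, $N\ge1$ and $0<\eta\le1$. There exist a positive semidefinite convolution $Q$ of norm one with nonnegative entries, elements $g_1,\dots,g_N$, and a partition $\Omega_1,\dots,\Omega_N$ of $\Gamma$ such that $B_i=\lambda(g_i)Q$ satisfy*
$$\|B_i^*B_j\|\le\eta\quad(i\ne j),\qquad\|\mathbf 1_{\Gamma\setminus\Omega_i}B_i\|\le\eta .$$

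**Proof.** Put $\varepsilon=\eta^2/(5N^2)$. By (F1), choose $p$ with $\|\lambda(p)\|^2\le\varepsilon$. Let $W=\{g^{-1}h:g,h\in\operatorname{supp}p\}$, a finite set containing $o$. We work in the real space $\ell_2(\Gamma)$.

*Step 1: a generic convolution.* The function
$$\Theta(t)=\sup_{\|\xi\|=1}\sum_{s\in W}t_s\langle\xi,\lambda(s)\xi\rangle,\qquad t\in\mathbb R^W,$$
is finite and convex, hence differentiable almost everywhere. Choose a point of differentiability with all $t_s>0$ and $t_o>\sum_{s\ne o}t_s$. By homogeneity, we may assume $\Theta(t)=1$. Then
$$M=\tfrac12\sum_st_s\big(\lambda(s)+\lambda(s)^*\big)$$
is positive semidefinite, has nonnegative entries, and has norm one. With $c=\nabla\Theta(t)$ we have
$$\|\xi_k\|=1,\ \ \langle\xi_k,M\xi_k\rangle\to1\quad\Longrightarrow\quad\langle\xi_k,\lambda(s)\xi_k\rangle\to c_s\ \ (s\in W). \tag{5}$$
Indeed, any limit point $c'$ of these vectors of inner products satisfies $c'\cdot t'\le\Theta(t')$ for all $t'$, with equality at $t$. So $c'$ is a subgradient at $t$, and $c'=c$.

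*Step 2: the translations.* Take a sequence as in (5). Its entrywise absolute values form another such sequence, so $c_s\ge0$. Moreover,
$$\sum_{g,h}p(g)p(h)\,c_{g^{-1}h}=\lim_k\|\lambda(p)\xi_k\|^2\le\varepsilon .$$
Drawing $g_1,\dots,g_N$ independently from $p$ shows that some choice satisfies $\sum_{i\ne j}c_{g_i^{-1}g_j}\le N^2\varepsilon$.

*Step 3: from vectors to operators.* We claim that
$$\limsup_{k\to\infty}\|M^k\lambda(s)M^k\|\le4c_s\qquad(s\in W). \tag{6}$$
The operator $M^k\lambda(s)M^k$ has nonnegative entries. So there are nonnegative unit vectors $a_k,b_k$ for which $\langle M^ka_k,\lambda(s)M^kb_k\rangle$ is within $1/k$ of its norm. Put $\zeta_k=M^k(a_k+b_k)$. Then $\|\zeta_k\|\le2$, and nonnegativity gives
$$\|M^k\lambda(s)M^k\|\le\langle\zeta_k,\lambda(s)\zeta_k\rangle+1/k .$$
By the spectral theorem,
$$0\le\langle\zeta_k,(I-M)\zeta_k\rangle\le4\max_{0\le r\le1}r^{2k}(1-r)\to0 .$$
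Take a subsequence that realizes the upper limit in (6) and along which $\|\zeta_k\|$ converges. If the limit of $\|\zeta_k\|$ is zero, (6) is immediate. Otherwise (5) applies to $\zeta_k/\|\zeta_k\|$ and gives (6).

Hence $Q=M^k$, for large $k$, satisfies $\sum_{i\ne j}\|B_i^*B_j\|<\eta^2$.

*Step 4: the partition.* Let $Z$ be the operator on $\ell_2(\Gamma)^N$ with off-diagonal blocks $B_i^*B_j$ and zero diagonal blocks. Then $\|Z\|<\eta^2$. Take an entrywise positive $q\in\ell_2(\Gamma)^N$ and put $r=\sum_{k\ge0}(Z/\eta^2)^kq$. Entrywise, $r=(r_1,\dots,r_N)$ is positive and $Zr\le\eta^2r$.

Assign $x$ to $\Omega_i$ for the first $i$ that maximizes $(B_ir_i)_x$. Outside $\Omega_i$ we have $B_ir_i\le\sum_{j\ne i}B_jr_j$, and therefore
$$B_i^*\mathbf 1_{\Gamma\setminus\Omega_i}B_i\,r_i\le(Zr)_i\le\eta^2r_i .$$
The operator on the left is symmetric with nonnegative entries. By the Schur test its norm is at most $\eta^2$. ∎

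The second theorem says that a homogeneous network on a non-amenable group can imitate a heterogeneous one.

**Theorem 3.4.** *Let $\Gamma$ be non-amenable, let $H$ be a nondegenerate plant with $N$ ports and $\gamma^*(H)<\infty$, and let $\varepsilon>0$. There are a nondegenerate finite-range network $G$ on $\Gamma$, a finite set $F\subset\Gamma$, and a real $|F|\times N$ matrix $U$ with orthonormal columns, acting on the port index, such that*
$$\gamma^*(G)\le\gamma^*(H)+\varepsilon,\qquad\|G_FU-UH\|\le\varepsilon .$$

**Proof.** Let $\gamma=\gamma^*(H)$, and take weights $d_1,\dots,d_N$ from Lemma 3.1. Put $c=\max_i(d_i+d_i^{-1})\ge2$ and $\delta=\varepsilon/c$. Apply Lemma 3.3 with a small $\eta$. The constants in $O(\eta)$ below depend only on $H$ and its weights.

Let $B=[B_1\ \cdots\ B_N]$, and let $\hat H$ apply one copy of $H$ at each element of $\Gamma$. Define the finite-range network
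$$G=\delta I+B\hat HB^*=\delta I+\sum_{i,j}B_iB_j^*\otimes H_{ij}.$$
Let $D$ be multiplication by $\sum_id_i\mathbf 1_{\Omega_i}$ on $\ell_2(\Gamma)$, and let $\hat D=\operatorname{diag}(d_1I,\dots,d_NI)$. Lemma 3.3 gives
$$B^*B=\operatorname{diag}(Q^2,\dots,Q^2)+O(\eta),\qquad D^kB=B\hat D^k+O(\eta)\quad(k=1,2). \tag{7}$$

Introduce the norm $|y|_D^2=\frac12\langle y,(I+D^2)y\rangle$. For an input $u$, put $\hat u=B^*u$ and $\hat y=\hat H\hat u$. By (7) and $Q^2\le I$,
$$\langle Du,B\hat y\rangle=\langle\hat u,\hat D\hat y\rangle+O(\eta)\|u\|^2,$$
$$|B\hat y|_D^2\le\tfrac12\langle\hat y,(I+\hat D^2)\hat y\rangle+O(\eta)\|u\|^2 .$$
Summing (3) over the copies of $H$ therefore yields
$$\langle Du,B\hat y\rangle\ge\frac{|B\hat y|_D^2}\gamma-O(\eta)\|u\|^2 .$$
From $I+D^2\le cD$ and $D\ge I/c$ we also obtain
$$\langle Du,\delta u\rangle\ge\frac{|\delta u|_D^2}\varepsilon+\frac\delta{2c}\|u\|^2 .$$
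Add these two inequalities, and use $|a|_D^2/\gamma+|b|_D^2/\varepsilon\ge|a+b|_D^2/(\gamma+\varepsilon)$. For small $\eta$,
$$\langle Du,Gu\rangle\ge\frac{|Gu|_D^2}{\gamma+\varepsilon}+\frac\delta{4c}\|u\|^2 .$$
Inputs supported at one port show that $G_o\ne0$. Inputs supported in an arbitrary finite set give (3) with $\gamma+\varepsilon$ in place of $\gamma$. Thus $\gamma^*(G)\le\gamma+\varepsilon$.

It remains to construct $U$. Since $1$ is in the spectrum of $Q^2$, there is a finitely supported unit vector $\xi$ with $\|Q^2\xi-\xi\|\le\eta$. The isometry $E:\mathbb R^N\to\ell_2(\Gamma)^N$, $Ez=(z_i\xi)_i$, satisfies $\hat HE=EH$ and $B^*BE=E+O(\eta)$. So $U_0=BE$ satisfies
$$U_0^*U_0=I+O(\eta),\qquad B\hat HB^*U_0=U_0H+O(\eta).$$
Put $U=U_0(U_0^*U_0)^{-1/2}$, and let $F$ be the finite set of its nonzero rows. Then $\|G_FU-UH\|\le\delta+O(\eta)$, which is at most $\varepsilon$ for small $\eta$. ∎

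We can now say exactly how much passivity remains necessary.

**Corollary 3.5.** *Every nondegenerate plant with $\gamma^*(H)<\infty$ satisfies*
$$\langle u,Hu\rangle\ge-\tfrac12\gamma^*(H)\|u\|^2\qquad(u\in L_2).$$
*On every non-amenable group and for every $\theta<\frac12$, there is a nondegenerate finite-range network with $\gamma^*(G)<\infty$ such that $\langle u,G_Fu\rangle<-\theta\,\gamma^*(G)\|u\|^2$ for some $F$ and $u$. In particular, the conclusion of Theorem 3.2 holds for all nondegenerate networks on $\Gamma$ only if $\Gamma$ is amenable.*

**Proof.** Let $\gamma=\gamma^*(H)$, with weights as in (3). Put $c_x=(1+d_x^2)^{-1/2}$, $s_x=d_xc_x$, and $z_x=y_x/(\gamma c_x)-s_xu_x$. Then (3) says that $\|z\|\le\|su\|$. As $c_x^2+s_x^2=1$,
$$\langle u,y\rangle/\gamma=\langle cu,z+su\rangle\ge-\|cu\|\|su\|\ge-\tfrac12\|u\|^2 .$$

For sharpness, let $H$ be the cascade $y_1=\delta u_1$, $y_2=u_1+\delta u_2$, with $\delta>0$. By (2), $\|y_1\|_T\le\delta\|e_1\|_T$. Since $u_1=y_1/\delta$, a second use of (2) gives $\|y_2\|_T\le\|e_1\|_T+\delta\|e_2\|_T$. So $\gamma^*(H)\le1+\delta$.

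If $u_2=-u_1$, then $\langle u,Hu\rangle=(\delta-\frac12)\|u\|^2$. Theorem 3.4 gives a network with $\gamma^*(G)\le1+\delta+\varepsilon$ and
$$\langle Uu,G_FUu\rangle\le(\delta+\varepsilon-\tfrac12)\|Uu\|^2 .$$
Take $\delta$ and $\varepsilon$ small. ∎

Theorem 3.2 does not say how fast the gain of a non-passive network grows with its size. The third theorem answers this on lattices. For $\phi\in\mathbb R^F$, write $H^\phi=e^\phi He^{-\phi}$, where $e^\phi=\operatorname{diag}(e^{\phi_x})$. We need a passivity analogue of the convexity of scaled norms [17].

**Lemma 3.6.** *Suppose $H^{\phi_i}$ is $\rho_i$-passive for $i=0,1$, and let $0\le\theta\le1$. Then $H^{(1-\theta)\phi_0+\theta\phi_1}$ is $((1-\theta)\rho_0+\theta\rho_1)$-passive.*

**Proof.** Complexify $L_2$. Fix $\tau>0$ and put $\rho_i'=\rho_i/(1+\tau\rho_i)$. For $A=H^{\phi_i}$,
$$\operatorname{Re}\langle u,(A+\tau)u\rangle\ge\rho_i\|Au\|^2+\tau\|u\|^2\ge\rho_i'\|(A+\tau)u\|^2 .$$
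So $A+\tau$ is invertible, and its inverse has Hermitian part at least $\rho_i'I$.

Let $\phi(z)=(1-z)\phi_0+z\phi_1$ and $Y(z)=e^{\phi(z)}(H+\tau)^{-1}e^{-\phi(z)}$. This function is analytic and bounded on the strip $0\le\operatorname{Re}z\le1$. Changing $\operatorname{Im}z$ conjugates it by a unitary. The minimum principle for bounded harmonic functions on the strip gives
$$\operatorname{Re}\langle f,Y(\theta)f\rangle\ge\big((1-\theta)\rho_0'+\theta\rho_1'\big)\|f\|^2 .$$
Substitute $f=(H^{\phi(\theta)}+\tau)u$ and let $\tau\to0$. ∎

For a network on $\mathbb Z^\nu$ and $\chi\in\mathbb R^\nu$, let $G^\chi=(e^{\chi\cdot h}G_h)_h$. In physics this reweighting is known as an imaginary gauge transformation [8]. With $\inf\emptyset=\infty$, define
$$K=\{\chi:G^\chi\text{ is passive}\},\qquad\kappa(G)=\inf_{\chi\in K}\|\chi\|_1 .$$

**Theorem 3.7.** *Let $G$ be a nondegenerate network on $\mathbb Z^\nu$, and let $\Lambda_L=\{0,\dots,L-1\}^\nu$. Then $\kappa(G)>0$ if and only if $G$ is not passive, and*
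$$\liminf_{L\to\infty}\frac1L\log\gamma^*(G_{\Lambda_L})\ge\kappa(G).$$
*If $G^\chi$ is output strictly passive for some $\chi$, then the limit exists and equals $\kappa(G)$.*

**Proof.** The set $K$ is closed, which gives the first assertion. It is convex by Lemma 3.6. Write $\gamma_L=\gamma^*(G_{\Lambda_L})$.

For the *upper bound*, let $G^\chi$ be $\rho$-passive with $\rho>0$. Let $x_0$ be the centre of the box, and put $d_x=e^{2\chi\cdot(x-x_0)}$. Then
$$\sum_x d_x\langle u_x,y_x\rangle\ge\rho\sum_x d_x\|y_x\|^2,\qquad \frac{1+d_x^2}{2d_x}\le\cosh(L\|\chi\|_1).$$
Lemma 3.1 gives $\gamma_L\le\rho^{-1}\cosh(L\|\chi\|_1)$. By Lemma 3.6, such $\chi$ are dense in $K$ as soon as one exists.

For the *lower bound*, suppose that $L^{-1}\log\gamma_L\to\ell<\infty$ along a subsequence. Take weights $d$ for $G_{\Lambda_L}$ with $\gamma=\gamma_L$, and put $\phi^L=\frac12\log d$. By (3) and (4), the plant $(G_{\Lambda_L})^{\phi^L}$ is passive, and $\max_x|\phi_x^L|\le(\ell/2+o(1))L$.

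Fix $0<\delta<\frac12$ and a smooth probability density $\omega$ with compact support in $(-\delta,\delta)^\nu$. On the cube $C=[\delta,1-\delta]^\nu$ define
$$\psi^L(\xi)=\frac1L\int\phi^L_{\lfloor L(\xi+\zeta)\rfloor}\,\omega(\zeta)\,d\zeta ,$$
where the integer part is taken coordinatewise. These are mollifications of uniformly bounded functions, so their derivatives of each order are bounded uniformly in $L$. A further subsequence converges in $C^1$ to a function $\psi$ with $|\psi|\le\ell/2$.

Let $\xi$ be an interior point of $C$, and let $F$ be finite. For large $L$, the function $x\mapsto L\psi^L(\xi+x/L)$ on $F$ is a convex combination of translates $x\mapsto\phi^L_{x+g}$ with $F+g\subset\Lambda_L$. By homogeneity, reweighting by any of these translates makes $G_F$ passive. By Lemma 3.6, so does reweighting by their convex combination. Subtracting the constant $L\psi^L(\xi)$ does not change the reweighted plant. The resulting functions converge to $x\mapsto\nabla\psi(\xi)\cdot x$. As $F$ was arbitrary, $\nabla\psi(\xi)\in K$.

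In particular $K\ne\emptyset$. The case $\kappa(G)=0$ is trivial, since $\gamma_L\ge\|G_o\|>0$. Otherwise, separate $K$ from the open $\ell_1$-ball of radius $\kappa(G)$. This gives a vector $n$ with $\|n\|_\infty=1$ and $\chi\cdot n\ge\kappa(G)$ on $K$. Integrate $\nabla\psi\cdot n$ along the segment $(\frac12,\dots,\frac12)+tn$, $|t|<\frac12-\delta$. We obtain $(1-2\delta)\kappa(G)\le\ell$. Now let $\delta\to0$. ∎

For instance, the chain $y_x=u_x+ku_{x-1}$ with $k>1$ has open-loop gain $1+k$. Here $K=\{\chi:ke^\chi\le1\}$, with output strict passivity in the interior. Its worst-case gain on $L$ consecutive ports is therefore $k^{L+o(L)}$.

**Remark 3.8.** Time invariance of the plant matters. In [11, Theorem 3.4] the plant may also contain a passive time-varying summand, but that extension fails. Consider the one-port map
$$H=I+4S_1P_1=-I+(2I+4S_1P_1),$$
whose second summand is passive. The input equal to $1$ on $[0,1]$ and $-1$ on $(1,2]$ gives $\langle u,Hu\rangle=-2$. Yet (2) gives $\|y\|_T\le\|e\|_T$ for $T\le1$. Since $u=y-4S_1P_1y$, it then gives $\|y\|_T\le5\|e\|_T$ for all $T$. The analogous effect for the small-gain theorem is treated in [18]. None of our proofs relies on the theorems of [11].

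The actuated mass of [11] has a network version that shows both sides of the dichotomy.

**Example 3.9.** Let $\Gamma$ be either $\mathbb Z^2$ or the free group, with generators $a,b$. Place at each node a unit mass with velocity $y_x$ and damping $\beta>0$, driven by two of its neighbours:
$$\dot y_x=-\beta y_x+y_{a^{-1}x}+y_{b^{-1}x}+u_x .$$
With $A=\lambda(a)+\lambda(b)$, the transfer function is $\sum_{n\ge0}(s+\beta)^{-n-1}A^n$. Each $G_h$ is a multiple of a single power of $(s+\beta)^{-1}$, and so is stable.

*The square lattice.* Monotone paths between points of a box $\Lambda$ stay in $\Lambda$. So $G^\chi_\Lambda=(s+\beta-A^\chi_\Lambda)^{-1}$. As the box grows, the largest eigenvalue of the symmetric part of $A_\Lambda^\chi$ increases to $e^{\chi_1}+e^{\chi_2}$. Thus $G^\chi$ is $\rho$-passive exactly when $e^{\chi_1}+e^{\chi_2}\le\beta-\rho$. For $\beta<2$ this gives $\kappa(G)=2\log(2/\beta)$.

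*The four-regular tree.* By (F3), $\|A^n\|\le(n+1)2^{n/2}$. Let $\beta>\sqrt2$. Put $\bar y_x=\|y_x\|_T$ and $\bar e_x=\|e_x\|_T$, with $u_x=e_x=0$ outside $F$. The energy balance of each mass, together with (2), gives $\beta\bar y\le A\bar y+\bar e$ entrywise in $\ell_2(\Gamma)$. Iterating,
$$\gamma^*(G)\le\sum_{n\ge0}\beta^{-n-1}\|A^n\|\le\frac\beta{(\beta-\sqrt2)^2}.$$
On the other hand, passivity at zero frequency would give $\langle\xi,(\beta-A)^{-1}\xi\rangle\ge0$ for all finitely supported $\xi$, and hence for all $\xi\in\ell_2(\Gamma)$. This means $A+A^*\le2\beta I$. By (F2), the network is not passive when $\beta<\sqrt3$.

For $\beta=3/2$, both networks are non-passive. On an $L\times L$ square the worst-case gain is $(16/9)^{L+o(L)}$. On the tree it is below $204$ for every finite set of ports.

## 4 The converse of the small-gain theorem for networks

We now use both external inputs in (1), and nondegeneracy is no longer needed. For $\alpha>0$, call a network *$\alpha$-robust* if the gain from $(e,e')$ to $(u,v)$ is at most some $\gamma<\infty$, for all plants $G_F$ and all local environments whose components have gain at most $\alpha$.

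**Lemma 4.1.**

*(i) If $G$ is $\alpha$-robust with bound $\gamma$, there is $\mu:\Gamma\to[1,\gamma^2/\alpha^2]$ such that, for all $F$ and $u\in L_2$,*
$$\|u\|^2+\alpha^2\sum_{x\in F}\mu_x\|(G_Fu)_x\|^2\le\sum_{x\in F}\mu_x\|u_x\|^2 . \tag{8}$$

*(ii) A convolution $A$ with nonnegative entries and spectral radius below $1/\alpha$ is $\alpha$-robust, when regarded as a memoryless network.*

**Proof.** (i) Fix $F$. On $\mathcal H=\{(u,v,e,e')\in L_2:v=e'+G_Fu\}$ define
$$\sigma_0=\|u\|^2+\|v\|^2-\gamma^2(\|e\|^2+\|e'\|^2),\qquad\sigma_x=\alpha^2\|v_x\|^2-\|e_x-u_x\|^2 .$$
All $\sigma_x$ are positive if $u=e=0$ and all $e'_x\neq0$.

Whenever all $\sigma_x$ are positive, apply Lemma 2.3 to the four signals and to the pairs $(v_x,e_x-u_x)$. For large $n$ it gives local environments of gain below $\alpha$ for which $(J_nu,J_nv,J_ne+o(1),J_ne')$ solves (1). Hence $\sigma_0\le0$.

Proposition 2.2 gives $\mu_x\ge0$ with $\sigma_0+\sum_x\mu_x\sigma_x\le0$. Setting $e=e'=0$ gives (8), and thus $\mu_x\ge1$. Setting $u=e=0$ gives $\alpha^2\mu_x\le\gamma^2$. A pointwise limit along an exhaustion, as in Theorem 3.2, gives one $\mu$ for all $F$.

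(ii) This is the standard comparison argument. The vectors of truncated norms, extended by zero outside $F$, satisfy $\bar u\le\bar e+\alpha\bar v$ and $\bar v\le\bar e'+A\bar u$. Hence $\bar u\le(I-\alpha A)^{-1}(\bar e+\alpha\bar e')$, which bounds $u$ and $v$ independently of $F$. ∎

**Theorem 4.2.** *Let $\alpha>0$. If $\Gamma$ is amenable, a network on $\Gamma$ is $\alpha$-robust if and only if $\|G\|<1/\alpha$. If $\Gamma$ is non-amenable, then for every $k>0$ there is a scalar, memoryless, finite-range, $\alpha$-robust network with $\|G\|=k$.*

**Proof.** *Sufficiency* of $\|G\|<1/\alpha$ is the small-gain theorem. For *necessity* on an amenable group, average the translates of (8) as in Theorem 3.2. This gives $\alpha^2\|G\|^2\le1-1/\mathfrak m(\mu)<1$.

If $\Gamma$ is non-amenable, apply Lemma 3.3 with $N=2$ and put $A=kB_1B_2^*$. Then $\|A\|=k\|Q^2\|=k$ and $\|A^2\|\le k^2\eta$. So the spectral radius of $A$ is at most $k\sqrt\eta$. For small $\eta$, Lemma 4.1(ii) applies. ∎

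A weakened converse survives on trees if the range of interaction is limited. Let $|h|$ denote word length.

**Theorem 4.3.** *Let $\Gamma$ be a free group of finite rank at least three, let $\alpha>0$, and let $R\ge1$ be an integer. Let $C_R$ be the supremum of $\alpha\|G\|$ over all $\alpha$-robust networks with $m=1$ and $G_h=0$ for $|h|>R$. Then*
$$\frac{R^{3/2}}{2\sqrt3}\le C_R\le\frac{(R+2)^{3/2}}{\sqrt3}.$$

**Proof.** By (F3) and the Cauchy–Schwarz inequality, every $f$ supported on $|h|\le r$ satisfies
$$\|\lambda(f)\|\le\Big(\sum_{n=0}^r(n+1)^2\Big)^{1/2}\|f\|_2\le\frac{(r+2)^{3/2}}{\sqrt3}\|f\|_2 . \tag{9}$$

For the *upper bound*, apply (8) to a scalar signal $w$ at a single port $z$, with $F$ large. This gives
$$\alpha^2\sum_h\mu_{hz}\|G_hw\|^2\le\mu_z\|w\|^2 .$$
Letting $\mu_z$ approach $\inf\mu\ge1$ yields $\alpha^2\sum_h\|G_hw\|^2\le\|w\|^2$. Hence $\sum_h|G_h(j\omega)|^2\le\alpha^{-2}$ for almost every $\omega$. Now apply (9) at each frequency.

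For the *lower bound*, we combine the radial functions of [2] with multiplication by a free generator. The effect of the latter on the spectral radius is known from [7]. Let $a,b,c$ be three of the generators, and put $\xi_n=(1+n/2)3^{-n/2}$. Define $f(h)=\xi_{|h|}$ for $h$ in the subgroup $\langle a,b\rangle$ with $|h|<R$, and $f(h)=0$ otherwise. Then $A=\lambda(c)\lambda(f)$ has nonnegative entries and range at most $R$.

The words $ch_1\cdots ch_n$, with $h_i\in\langle a,b\rangle$, are distinct for distinct tuples. So the coefficients of $A^n$ have $\ell_2$-norm $\|f\|_2^n$. By (9) with $r=nR$, the spectral radius of $A$ is at most $\|f\|_2$.

To estimate $\|A\|=\|\lambda(f)\|$ from below, restrict to $\ell_2(\langle a,b\rangle)$. Let $X_n$ be the sum of $\lambda(h)$ over the $N_n$ words of length $n$ in this subgroup, where $N_0=1$ and $N_n=4\cdot3^{n-1}$ for $n\ge1$. Then
$$X_1^2=X_2+4I,\qquad X_1X_n=X_{n+1}+3X_{n-1}\quad(n\ge2).$$
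So $X_n=p_n(X_1)$ for polynomials $p_n$, and induction gives $p_n(2\sqrt3)=N_n\xi_n$. By (F2),
$$\|A\|\ge\sum_{n<R}N_n\xi_n^2=\|f\|_2^2,\qquad\|f\|_2^2\ge\sum_{n<R}(1+n/2)^2\ge\frac{R^3}{12}.$$
For $0<\theta<1$, the network $G=\theta A/(\alpha\|f\|_2)$ is $\alpha$-robust by Lemma 4.1(ii). It satisfies $\alpha\|G\|\ge\theta\|f\|_2$. Let $\theta\to1$. ∎

## 5 Conclusions

For homogeneous LTI networks with local environments, the uniform-gain converses of the passivity and small-gain theorems hold exactly on amenable groups, with nondegeneracy assumed in the passivity case. The S-procedure always supplies one weight per port, and amenability decides whether these weights can always be made equal. On a non-amenable group the shortage of passivity can approach half the worst-case gain, just as for a heterogeneous plant.

Two questions remain open here. The first is the growth rate of the worst-case gain on amenable groups other than lattices. The second is whether Theorem 3.2 persists, on non-abelian amenable groups, when the environments are required to be LTI.

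## References

[1] B. Bamieh, F. Paganini, M. A. Dahleh. Distributed control of spatially invariant systems. *IEEE Trans. Automat. Control* 47, 2002.

[2] J. M. Cohen. Operator norms on free groups. *Boll. Un. Mat. Ital. B* (6) 1, 1982.

[3] J. E. Colgate, N. Hogan. Robust control of dynamically interacting systems. *Int. J. Control* 48, 1988.

[4] S. Cyrus, L. Lessard. Generalized necessary and sufficient robust boundedness results for feedback systems. arXiv:2101.01900.

[5] R. Dougall, R. Sharp. A non-symmetric Kesten criterion and ratio limit theorem for random walks on amenable groups. arXiv:2309.01766.

[6] U. Haagerup. An example of a non nuclear C\*-algebra, which has the metric approximation property. *Invent. Math.* 50, 1979.

[7] U. Haagerup, F. Larsen. Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras. *J. Funct. Anal.* 176, 2000.

[8] N. Hatano, D. R. Nelson. Localization transitions in non-Hermitian quantum mechanics. *Phys. Rev. Lett.* 77, 1996.

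[9] H. Kesten. Symmetric random walks on groups, *Trans. Amer. Math. Soc.* 92, 1959; Full Banach mean values on countable groups, *Math. Scand.* 7, 1959.

[10] S. Z. Khong, C.-Y. Kao. Converse theorems for integral quadratic constraints. arXiv:1905.10600.

[11] S. Z. Khong, A. van der Schaft. The converse of the passivity and small-gain theorems for input-output maps. *Automatica*, 2018; arXiv:1707.00148, version of June 25, 2018.

[12] A. Megretski, S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. *J. Math. Systems Estim. Control* 3, 1993.

[13] P. J. Moylan, D. J. Hill. Stability criteria for large-scale systems. *IEEE Trans. Automat. Control* 23, 1978.

[14] A. Ringh, X. Mao, W. Chen, L. Qiu, S. Z. Khong. Gain and phase type multipliers for feedback robustness. arXiv:2203.11837.

[15] A. Sarwar, P. G. Voulgaris, S. M. Salapaka. On $\ell_\infty$ and $\ell_2$ robustness of spatially invariant systems. *Int. J. Robust Nonlinear Control* 20, 2010.

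[16] P. Seiler, A. Pant, K. Hedrick. Disturbance propagation in vehicle strings. *IEEE Trans. Automat. Control* 49, 2004.

[17] R. S. Sezginer, M. L. Overton. The largest singular value of $e^XA_0e^{-X}$ is convex on convex sets of commuting matrices. *IEEE Trans. Automat. Control* 35, 1990.

[18] J. S. Shamma. The necessity of the small-gain theorem for time-varying and nonlinear systems. *IEEE Trans. Automat. Control* 36, 1991.

[19] J. S. Shamma. Robust stability with time-varying structured uncertainty. *IEEE Trans. Automat. Control* 39, 1994.
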